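# The Price of Obliviousness for Minimax Consumers of Many Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy mechanism is *oblivious* if it sees the database only through the true query result. Gupte and Sundararajan showed that this restriction costs a minimax consumer of one count nothing. We show that for $k$ counts its cost is unbounded.

Take $n$ rows of $k$ bits, with $\varepsilon\le1$ and $n\ge(10k/\varepsilon)^3$. On its worst database, the best oblivious $\varepsilon$-differentially private mechanism gets $\Theta(\varepsilon)$ counts exactly right in expectation. The best unrestricted mechanism gets $\Theta(\varepsilon\ln^2(e+k/\ln n))$. We prove matching bounds for every error tolerance, and one mechanism meets all of them. That mechanism is therefore universally optimal, up to a constant factor in utility, for minimax consumers who have no side information and apply a common monotone gain to each count. The mechanism is not computationally efficient.

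## 1. Introduction

**Oblivious Mechanisms:** A school district asks each of its $n$ students the same $k$ yes/no questions, and wants to publish the $k$ totals under differential privacy [1]. The usual procedure computes the totals, puts the questionnaires away, and perturbs the totals. Could the district do better by keeping the questionnaires at hand?

For one question it could not. Gupte and Sundararajan [2, Appendix A] prove that a consumer who judges a mechanism by its worst database always has an optimal mechanism that is oblivious. This lemma extends their optimality theorem for the geometric mechanism from oblivious mechanisms to all mechanisms. They leave multiple queries open.

**Many Counts:** There are good reasons to expect the lemma to survive, at least up to constants. For mean error and maximum error, oblivious noise attains the optimal order $k/\varepsilon$ [3, 4]. For databases of unbounded size, a general reduction makes the noise independent of the data at a constant-factor cost in $\varepsilon$ [5].

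Nevertheless, the lemma fails for one of the three sample losses in [2], the frequency of error. When $n\ge k/\varepsilon$ is polynomial in $k$, a mechanism that reads the rows can get $\Omega(\ln^2k)$ times as many counts exactly right as any oblivious mechanism.

The reason is that an oblivious mechanism must protect every row that could be present, including a row that lines up with the noise. An actual database holds only $n$ rows, and typical noise lines up with none of them. A mechanism that reads the rows can treat the rare exceptions separately.

**Matching Limits:** We also prove that this advantage is the largest possible, up to constants, once $n\ge(10k/\varepsilon)^3$. Each doubling of scale between $(\ln n)/\varepsilon$ and $k/\varepsilon$ adds a fixed amount to the *square root* of the attainable density of errors near zero. This accounts for the squared logarithm. It also shows that the advantage becomes bounded only when $n$ is exponential in $k$.

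## 2. Model and Results

We state the model and the main theorem here. Section 3 constructs the mechanism, and Section 4 proves the limits. The letters $c,C$, with or without subscripts, and all implied constants are absolute and positive.

### 2.1 Counts and Privacy Mechanisms

A database $d$ is a list of $n$ rows $d_1,\dots,d_n\in\{0,1\}^k$. The query result is $f(d)=\sum_i d_i$. The distance $\operatorname{dist}(d,d')$ is the number of positions at which $d$ and $d'$ hold different rows. For $U\subseteq[k]$, we write $\mathbf 1_U$ for its indicator row.

A mechanism $M$ assigns to each $d$ a distribution $M_d$ on $\mathbb Z^k$. It is *$\varepsilon$-differentially private* if $M_d(r)\le e^{\varepsilon}M_{d'}(r)$ for all $r$ whenever $\operatorname{dist}(d,d')=1$. The parameter $\alpha$ of [2] is $e^{-\varepsilon}$. Truncating the outputs to $\{0,\dots,n\}^k$ preserves privacy and increases no error.

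### 2.2 Oblivious Mechanisms

A mechanism is *oblivious* if $M_d$ depends only on $f(d)$. Its noise may be correlated across counts and may depend on $f(d)$ in any way.

The basic example is the *split geometric mechanism*. It adds independent noise to each count, with $\Pr[Z=z]=\frac{1-\alpha}{1+\alpha}\alpha^{|z|}$ for $\alpha=e^{-\varepsilon/k}$.

### 2.3 Minimax Information Consumers

A *uniform consumer* has a non-increasing gain function $g:\{0,1,\dots\}\to[0,\infty)$ and no side information. Its utility is

$$\mathcal U_g(M)=\min_d\ \mathbb E_{r\sim M_d}\sum_{j=1}^k g(|r_j-f_j(d)|).$$

Maximizing this utility is the minimax rule for the monotone loss $g(0)-g$, summed over the counts. Frequency of error corresponds to $g(z)=\mathbf 1[z=0]$.

As in [2], a consumer may reinterpret the output by a randomized map. Such a map preserves both privacy and obliviousness, so our limits already allow for it.

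For an integer $w\ge1$, let

$$N_w=\#\{j:|r_j-f_j(d)|<w\}.$$

Thus $N_1$ is the number of exact answers. The total gain equals

$$k\,g(\infty)+\sum_{w\ge1}\bigl(g(w-1)-g(w)\bigr)N_w,\tag{1}$$

so it suffices to understand the expectations of the $N_w$.

### 2.4 Optimal Mechanisms for Many Counts

Define

$$\Lambda(w)=\ln\Bigl(e+\frac{k}{\varepsilon w+\ln n}\Bigr),\qquad A(w)=\min\{k,\ \varepsilon w\,\Lambda(w)^2\}.$$

**Theorem 1.** *Let $0<\varepsilon\le1$ and $n\ge\max\{2,k/\varepsilon\}$.*

1. *(Oblivious Mechanisms) There is a distribution on databases under which every oblivious $\varepsilon$-differentially private mechanism has $\mathbb EN_w\le6\varepsilon w$ for all $w$. The split geometric mechanism has $\mathbb EN_w\ge\frac14\min\{k,\varepsilon w\}$ on every database.*
2. *(A Better Mechanism) There is an $\varepsilon$-differentially private mechanism $M^*$ with $\mathbb EN_w\ge cA(w)$ on every database and for all $w$.*
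3. *(Optimality) If $n\ge(10k/\varepsilon)^3$, there is a distribution on databases under which every $\varepsilon$-differentially private mechanism has $\mathbb EN_w\le CA(w)$ for all $w$.*

Define the *price of obliviousness* as the supremum, over nonzero gains $g$, of the best utility of an $\varepsilon$-differentially private mechanism divided by the best utility of an oblivious one.

**Corollary 1.** *Let $0<\varepsilon\le1$ and $n\ge(10k/\varepsilon)^3$. Then $M^*$ gives every uniform consumer a constant fraction of the utility of the best $\varepsilon$-differentially private mechanism for that consumer. The price of obliviousness is $\Theta(\ln^2(e+k/\ln n))$, and frequency of error attains this order.*

*Proof.* The distributions in Theorem 1 do not depend on $w$. So parts 2 and 3 can be summed with the weights in (1), which gives the first claim. Since $A(w)\le\Lambda(1)^2\min\{k,\varepsilon w\}$, the split geometric mechanism is within a factor $O(\Lambda(1)^2)$ of optimal for every $g$. Parts 1 and 2 at $w=1$ give the matching lower bound, because $\Lambda(1)^2=O(k)$. Finally, $\Lambda(1)=\Theta(\ln(e+k/\ln n))$. ∎

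The gap can separate almost certain success from almost certain failure.

**Example 1.** Take $n=k^2$ and $\varepsilon=1/\ln k$, with $k$ large. Charge a loss of $1$ if no published total is exact, and $0$ otherwise. This loss is monotone in each error. By part 1, every oblivious mechanism has worst-case loss at least $1-6/\ln k$. By Theorem 2 and inequality (7) below, $M^*$ has worst-case loss $k^{-\Omega(1)}$.

Appendix A shows that a consumer outside the uniform class can face a polynomial gap in the privacy parameter.

### 2.5 Comparison with Bayesian Information Consumers

A Bayesian consumer with a prior over databases can benefit from a non-oblivious mechanism even for one count [6]. Schmutte and Yoder [7] show that, for Bayesian consumers of a sum of non-binary values, obliviousness is never without loss.

In those models a mechanism can be tuned to the databases that the prior favors. A minimax consumer gives no credit for such tuning. The guarantee of $M^*$ holds on every database.

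### 2.6 Related Work

Brenner and Nissim [8] rule out exactly universally optimal mechanisms for two or more counts, and ask for approximate notions. Corollary 1 gives an approximate guarantee for uniform consumers. It also shows that no oblivious mechanism can give one with a constant factor.

Hardt and Talwar [3] and Steinke and Ullman [4] determine the order of the mean and maximum error. These measures depend on the width of the noise, and our gap concerns its peak. The reduction to data-independent noise is due to Bhaskara et al. [5], and is used for large databases by Edmonds, Nikolov and Ullman [9]. By Theorem 1, a version for pure privacy that loses only constant factors for every uniform consumer needs exponentially many rows.

To enforce privacy, we take a maximum of likelihoods discounted by distance and then normalize. Fitzsimons [10] uses such an envelope for statistical query release. It is related to the exponential mechanism [11] and to the extension theorem of [12]. The new parts here are the noise, the estimate of the envelope's mass across scales, and the converse. The logarithmic profile of the noise is borrowed from the standard examples for the borderline Sobolev embedding. Lemma 4 builds on the group-privacy argument behind packing bounds [3].

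## 3. A Mechanism that Reads the Rows

We first describe the noise that we would like to add. Fix integers $1\le\tau\le\rho$. For $x>0$, put

$$a(x)=\ln(1+\rho/x),\qquad \beta(x)=\frac{|a'(x)|}{a(x)}=\frac{\rho}{x(x+\rho)a(x)}.$$

Since $a(x)\ge\rho/(x+\rho)$, the function $xa(x)$ is increasing. Hence

$$|a'(x)|\le1/x,\qquad\beta(x)\le1/x,\qquad\beta\text{ is decreasing}.\tag{2}$$

**Definition 1 (Logarithmic Noise).** For an integer $s\ge1$, let

$$q_s(z)=a(|z|+s)^2/K_s\qquad(z\in\mathbb Z),$$

where $K_s$ makes the total mass one. Let $Q_s$ be the product of $k$ copies of $q_s$.

For $s\le\rho$ we have

$$\rho/4\le K_s\le7\rho.\tag{3}$$

The lower bound holds because each term with $|z|\le\rho$ is at least $\ln^2(3/2)$. The upper bound holds because $K_s\le2\int_0^\infty a^2=2\pi^2\rho/3$.

Our target noise is $Q_\tau$. When $t$ rows change, we compare it with the flatter noise $Q_{\bar t}$, where $\bar t=\max\{t,\tau\}$. The next lemma bounds the cost of this comparison.

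**Lemma 1.** *There is an absolute constant $C_0\ge1$ such that the following hold for all $1\le\tau\le\rho$ and all integers $t\ge1$.*

1. *If $Z\sim q_\tau$ and $y\in\{0,\dots,t\}$, then*
$$\ln\mathbb E\Bigl[\bigl(q_\tau(Z)/q_{\bar t}(Z+y)\bigr)^{1/4}\Bigr]\le C_0t/\rho.$$
2. *Let $b(z)=2\beta(\max\{|z|,\bar t\})$. If $Z\sim q_\tau$ or $Z\sim q_{\bar t}$, then $\mathbb E\,b(Z)^2\le C_0/(\bar t\rho)$.*

We defer the proof to the end of the section. Now assume $0<\varepsilon\le1$ and $2\le n\le e^k$, and set

$$\rho=\lceil30720\,C_0k/\varepsilon\rceil,\qquad\tau=\lceil400(\ln n)/\varepsilon\rceil.$$

Then $\tau\le402(\ln n)/\varepsilon\le\rho$.

Let $Y_t(d)$ be the set of sums of $t$ rows of $d$ taken from distinct positions. Call $z\in\mathbb Z^k$ *typical for $d$* if

$$Q_\tau(z)\le e^{\varepsilon t/4}\,Q_{\bar t}(z+y)\qquad\text{for all }1\le t\le n\text{ and }y\in Y_t(d).\tag{4}$$

> **Algorithm 1: Releasing $k$ Counts with Logarithmic Noise**
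>
> **Input:** A database $d$.
>
> 1. For each database $d'$, let $G_{d'}(r)=Q_\tau(r-f(d'))$ if $r-f(d')$ is typical for $d'$. Otherwise let $G_{d'}(r)=0$.
> 2. Let $\widehat G_d(r)=\max_{d'}e^{-\varepsilon\operatorname{dist}(d,d')/2}\,G_{d'}(r)$.
> 3. Release $r$ with probability proportional to $\widehat G_d(r)$.

**Theorem 2.** *For $0<\varepsilon\le1$ and $2\le n\le e^k$, Algorithm 1 is $\varepsilon$-differentially private. On every database $d$, its output is within total variation distance $6/n^3$ of $f(d)+Z$, where $Z\sim Q_\tau$.*

We must show that most noise vectors are typical, and that step 2 adds little mass. Both facts require control of all the shifts in $Y_t(d)$ at once. There can be $\binom nt$ shifts, but the next lemma pays only for the $n$ rows.

**Lemma 2.** *Fix $d$ and $1\le t\le n$. Let $Z\sim Q_\tau$ or $Z\sim Q_{\bar t}$, and define*

$$\Gamma_j(y)=\ln\frac{q_{\bar t}(Z_j+y_j)}{q_{\bar t}(Z_j)},\qquad S=\max_{y\in Y_t(d)}\Bigl|\sum_j\bigl(\Gamma_j(y)-\mathbb E\Gamma_j(y)\bigr)\Bigr|.$$

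*Then*

$$\mathbb E\bigl[e^{S-\varepsilon t/40}\,\mathbf 1[S>\varepsilon t/40]\bigr]\le2n^{-4}.$$

*In particular, $\Pr[S>\varepsilon t/40]\le2n^{-4}$.*

*Proof of Theorem 2.* For neighboring databases, the functions $\widehat G_d$ differ pointwise by a factor of at most $e^{\varepsilon/2}$. So do their total masses, which are positive and finite by the estimates below. This proves privacy.

*Most noise is typical.* Let $Z\sim Q_\tau$ and fix $t$. For every $y\in Y_t(d)$,

$$\ln\frac{Q_\tau(Z)}{Q_{\bar t}(Z+y)}\le\ln\frac{Q_\tau(Z)}{Q_{\bar t}(Z)}+S-\sum_j\mathbb E\Gamma_j(y).$$

The first term is zero if $t\le\tau$. If $t>\tau$, apply Lemma 1(1) with $y=0$ and Markov's inequality. The term exceeds $\varepsilon t/10$ with probability at most

$$e^{C_0kt/\rho-\varepsilon t/40}\le e^{-\varepsilon\tau/80}\le n^{-5}.$$

The second term exceeds $\varepsilon t/40$ with probability at most $2n^{-4}$, by Lemma 2.

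For the third term, use the non-negativity of relative entropy, then Jensen's inequality and Lemma 1(1):

$$-\mathbb E\Gamma_j(y)\le\mathbb E\ln\frac{q_\tau(Z_j)}{q_{\bar t}(Z_j+y_j)}\le\frac{4C_0t}{\rho}.$$

The sum over $j$ is at most $\varepsilon t/80$.

The three thresholds add to less than $\varepsilon t/4$. A union bound over $t$ shows that $Z$ is typical with probability at least $1-3n^{-3}$.

*The envelope adds little mass.* Let $\operatorname{dist}(d,d')=t\ge1$. Let $y$ and $y'$ be the sums of the rows of $d$ and $d'$ in the positions where they differ. Put $z=r-f(d)$ and $z'=r-f(d')$, so that $z'+y'=z+y$. Applying (4) to $d'$ gives

$$e^{-\varepsilon t/2}G_{d'}(r)\le e^{-\varepsilon t/4}Q_{\bar t}(z+y).$$

Let $S_t(z)$ be the variable $S$ of Lemma 2 for the law $Q_{\bar t}$, evaluated at $Z=z$. Under this law $\mathbb E\Gamma_j(y)\le0$, by Jensen's inequality. Hence $Q_{\bar t}(z+y)\le Q_{\bar t}(z)e^{S_t(z)}$, and

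$$\widehat G_d(r)\le\max\Bigl\{Q_\tau(z),\ \max_{1\le t\le n}Q_{\bar t}(z)\,e^{S_t(z)-\varepsilon t/4}\Bigr\}.$$

Consider the term with index $t$.

- On the set where $S_t>\varepsilon t/40$, its total mass is at most $2n^{-4}$, by Lemma 2.
- Off this set, if $t\le\tau$, it is at most $Q_\tau(z)$ and does not affect the maximum.
- Off this set, if $t>\tau$, its total mass is at most $e^{-\varepsilon\tau/5}\le n^{-4}$.

Therefore $\sum_r\widehat G_d(r)\le1+3n^{-3}$.

Since $\widehat G_d\ge G_d$, the output distribution and the law of $f(d)+Z$ share mass at least $(1-3n^{-3})/(1+3n^{-3})\ge1-6n^{-3}$. ∎

It remains to prove the two lemmas.

*Proof of Lemma 1.* For part 1, put

$$u=a(|z|+\tau),\qquad v=a(|z+y|+\bar t),\qquad x=\ln(u/v).$$

Take expectations over $z\sim q_\tau$. We have $K_{\bar t}/K_\tau=\mathbb Ee^{-2x}$, so the quantity to be bounded is

$$\tfrac14\ln\mathbb Ee^{-2x}+\ln\mathbb Ee^{x/2}\le\mathbb E\bigl[\tfrac14(e^{-2x}-1)+e^{x/2}-1\bigr].$$

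The expression in brackets and its derivative vanish at $x=0$. By Taylor's theorem, it is at most $x^2\max\{e^{x/2},e^{-2x}\}$. Using (3), the right side is therefore at most

$$\frac4\rho\sum_z x^2\max\{u,v\}^2e^{|x|/2}.$$

The two arguments of $a$ differ by at most $2t$, and both are at least $\max\{|z|,1\}$. By (2), both $|u-v|$ and $|x|$ are at most

$$\Delta=\ln\bigl(1+2t/\max\{|z|,1\}\bigr).$$

Also $|x|\min\{u,v\}\le|u-v|$, so $|x|\max\{u,v\}\le\Delta+\Delta^2$. Write $\ell(s)=\ln(1+1/s)$. Comparing the sum with an integral gives

$$\sum_z(\Delta+\Delta^2)^2e^{\Delta/2}\le6t\int_0^\infty\bigl(\ell(s)+\ell(s)^2\bigr)^2e^{\ell(s)/2}\,ds.$$

The integrand is $O(s^{-1/2}\ln^4(1/s))$ near zero and $O(s^{-2})$ at infinity. So the integral is an absolute constant, and part 1 follows.

For part 2, note that $b\le2/\bar t$. This settles the case $\bar t>\rho$. Otherwise let $s\in\{\tau,\bar t\}$, so that (3) applies. We bound

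$$\sum_z a(|z|+s)^2\,\beta(\max\{|z|,\bar t\})^2.$$

A term with $|z|\ge\bar t$ is at most $a'(|z|)^2\le z^{-2}$. These terms add to at most $4/\bar t$.

For $|z|<\bar t$, (2) gives $a(|z|+s)\le a(\bar t)+\ln\frac{\bar t}{|z|+1}$. So the term is at most $\bar t^{-2}\bigl(1+\ln\frac{\bar t}{|z|+1}\bigr)^2$. These terms add to at most

$$2\bar t^{-2}\int_0^{\bar t}\bigl(1+\ln(\bar t/x)\bigr)^2dx=10/\bar t.$$

Hence $\mathbb E\,b(Z)^2\le224/(\bar t\rho)$. ∎

*Proof of Lemma 2.* We use two standard inequalities. Let $\xi_j$ be independent uniform signs, let $\Phi:[0,\infty)\to[0,\infty)$ be convex and increasing, and take all maxima over finite sets.

- *Symmetrization* [13, Lemma 2.3.6]. For independent bounded processes $\Gamma_j$,
$$\mathbb E\Phi\Bigl(\max_y\Bigl|\sum_j(\Gamma_j(y)-\mathbb E\Gamma_j(y))\Bigr|\Bigr)\le\mathbb E\Phi\Bigl(2\max_y\Bigl|\sum_j\xi_j\Gamma_j(y)\Bigr|\Bigr).$$
- *Contraction* [14, Theorem 4.12]. For 1-Lipschitz functions $\phi_j$ with $\phi_j(0)=0$,
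$$\mathbb E\Phi\Bigl(\tfrac12\max_v\Bigl|\sum_j\xi_j\phi_j(v_j)\Bigr|\Bigr)\le\mathbb E\Phi\Bigl(\max_v\Bigl|\sum_j\xi_jv_j\Bigr|\Bigr).$$

For real $x\in[z,z+t]$ we have $|x|+\bar t\ge\max\{|z|,\bar t\}$. By (2), the function $2\ln a(|x|+\bar t)$ is $b(z)$-Lipschitz on this interval. So, given $Z$, the variable $\Gamma_j(y)$ is a 1-Lipschitz function of $b(Z_j)y_j$ that vanishes at zero.

Apply symmetrization, and then contraction conditionally on $Z$. Since $y$ is a sum of $t$ rows,

$$\begin{aligned}
\mathbb Ee^{(\bar t/t)S}
&\le\mathbb E\exp\Bigl(\frac{4\bar t}{t}\max_{y\in Y_t(d)}\Bigl|\sum_j\xi_jb(Z_j)y_j\Bigr|\Bigr)\\
&\le\mathbb E\exp\Bigl(4\bar t\max_{i\le n}\Bigl|\sum_j\xi_jb(Z_j)d_{ij}\Bigr|\Bigr)\\
&\le2n\bigl(\mathbb E\cosh(4\bar t\,b(Z_1))\bigr)^k.
\end{aligned}$$

We have $4\bar tb\le8$, and $\cosh x\le1+24x^2$ on $[0,8]$. By Lemma 1(2), the last expression is at most $2n\,e^{384C_0k\bar t/\rho}\le2n\,e^{\varepsilon\bar t/80}$. Thus

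$$\mathbb Ee^{(\bar t/t)(S-\varepsilon t/40)}\le2n\,e^{-\varepsilon\bar t/80}\le2n^{-4}.$$

The lemma follows because $\bar t/t\ge1$. ∎

## 4. Limits on the Number of Accurate Answers

Both limits use the same setup. A random state $H$ from a countable set determines a database $d(H)$ and a *nominal result* $F(H)\in\mathbb Z^k$. The nominal result differs from $f(d(H))$ only when the state asks for more rows than are available.

Let $R$ be the output of the mechanism on $d(H)$, and let $P(h,r)$ be the joint mass function of $(H,R)$. For $I\subseteq\mathbb Z$, put

$$X=F(H)-R,\qquad p(I)=\sum_j\Pr[X_j\in I].$$

All intervals below are intervals of integers. The total mass of $p$ is $k$.

### 4.1 Oblivious Mechanisms

The first lemma says that errors cannot pile up near zero if the result can be pushed cheaply in a direction chosen after seeing the output.

**Lemma 3.** *Suppose that for each $U\subseteq[k]$ there is an injection $h\mapsto h^U$ of the state space such that, for all $h$ and $r$,*

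$$F(h^U)=F(h)+\mathbf 1_U,\qquad P(h^U,r)\ge e^{-\gamma(h)-\eta|U|}P(h,r).$$

*Here $\gamma$ is bounded and $\eta\ge0$. Then, for all integers $w,W\ge1$,*

$$\frac{p((-w,w))}{2w}\le\mathbb E\gamma(H)+\Bigl(\eta+\frac1W\Bigr)\,p((-w,w+W]).$$

*Proof.* Let $\theta$ rise linearly from $0$ at $-w$ to $1$ at $w$, fall linearly to $0$ at $w+W$, and vanish elsewhere. Given $(H,R)$, place each $j$ in $U$ independently with probability $\theta(X_j)$. Put $X'=X+\mathbf 1_U$.

Write $\kappa(x,U)$ for the probability of choosing $U$ when $X=x$, and let $\chi(z)=1-\theta(z)+\theta(z-1)$. For every $x'\in\mathbb Z^k$,

$$\sum_U\kappa(x'-\mathbf 1_U,U)=\prod_j\chi(x'_j).$$

In particular, $\prod_j\chi(X'_j)>0$ almost surely.

Apply the hypothesis and substitute $h'=h^U$, which is injective for each $U$. With $x'=F(h')-r$, this gives

$$\mathbb E\,\frac{e^{-\gamma(H)-\eta|U|}}{\prod_j\chi(X'_j)}\le\sum_{h',r}P(h',r)\,\frac{\sum_U\kappa(x'-\mathbf 1_U,U)}{\prod_j\chi(x'_j)}\le1.$$

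Terms with a zero denominator are omitted from the sum. Jensen's inequality and $-\ln\chi\ge1-\chi$ now give

$$\mathbb E\sum_j\bigl(\theta(X'_j)-\theta(X'_j-1)\bigr)\le\mathbb E\gamma(H)+\eta\,\mathbb E|U|.$$

The $j$th summand equals $1/(2w)$ whenever $|X_j|<w$. It is always at least $-1/W$, and it can be negative only if $X_j\in[w,w+W]$. Finally, $\mathbb E|U|\le p((-w,w+W])$. ∎

We apply the lemma to an oblivious mechanism, with $n\ge k/\varepsilon$. Let $H$ have $k$ independent coordinates in $\{0,1,\dots\}$, with

$$\Pr[H_j=x]=\frac{\min\{1,2^{n-x}\}}{n+2}.$$

Let $F(h)=h$, and let row $i$ of $d(h)$ have bit $j$ set exactly when $i\le h_j$.

Setting the bits of $U$ in the last row of $d(h)$ gives a database at distance at most one. That database has the same query result as $d(h+\mathbf 1_U)$. Privacy and obliviousness therefore give

$$M_{d(h+\mathbf 1_U)}(r)\ge e^{-\varepsilon}M_{d(h)}(r).\tag{5}$$

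So Lemma 3 applies with $h^U=h+\mathbf 1_U$, with $\eta=0$, and with

$$\gamma(h)=\varepsilon+(\ln2)\,\#\{j:h_j\ge n\}.$$

Here $\mathbb E\gamma(H)=\varepsilon+2k\ln2/(n+2)\le2.4\varepsilon$. Letting $W\to\infty$ gives $p((-w,w))\le4.8\varepsilon w$.

The nominal and true results differ in $k/(n+2)\le\varepsilon$ coordinates on average. Hence

$$\mathbb EN_w\le6\varepsilon w.\tag{6}$$

### 4.2 Arbitrary Mechanisms

Inequality (5) can fail for a mechanism that reads the rows. We recover what we can of it by placing suitable rows in the database.

Assume $\varepsilon\le1$ and $n\ge(10k/\varepsilon)^3$. Let $t^*$ be the least power of two that is at least $k/\varepsilon$. Let $m$ be the largest integer in $[1,k]$ with $(ek/m)^m\le n^{1/3}$; the value $1$ qualifies. The random database has three parts, and all choices are independent.

1. **Blocks.** For each power of two $t<t^*$, there are $t^*/t$ blocks. Each holds $t$ copies of its own uniformly random row.
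2. **Reservoir.** Each nonempty $V\subseteq[k]$ with $|V|\le m$ has $\sigma=\lceil(\ln n)/\varepsilon\rceil$ positions. It also has a counter $H_V\ge0$, with $\Pr[H_V=x]\propto e^{-\varepsilon x}$. The first $\min\{H_V,\sigma\}$ of its positions hold $\mathbf 1_V$, and the others hold zero rows.
3. **Padding.** All remaining rows are zero.

The blocks use at most $(t^*)^2\le n/2$ rows. There are at most $(ek/m)^m\le n^{1/3}$ counters. Since $\ln n\le2n^{1/3}$ and $1/\varepsilon\le n^{1/3}/10$, the reservoir also uses at most $n/2$ rows.

The state $H$ lists the block rows and the counters. The nominal result $F(H)$ is the sum of all rows in the blocks plus $\sum_VH_V\mathbf 1_V$. It equals the true result unless some counter exceeds $\sigma$, which has probability at most $n^{-2/3}\le\varepsilon/k$.

Fix any $\varepsilon$-differentially private mechanism. Let $p^*(t)$ be the supremum of $p(I)$ over intervals of $t$ integers. The blocks control how fast the density $p^*(t)/t$ can grow as $t$ shrinks.

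**Lemma 4.** *For every power of two $t\le t^*$,*

$$p^*(t)\le\varepsilon t\,\bigl(1+3\log_2(t^*/t)\bigr)^2.$$

*Proof.* Fix $t<t^*$, an interval $I$ of $t$ integers, and a block of size $t$ with row $Y$. For real $\lambda$, put

$$\Psi=\sum_j\mathbf 1[X_j-tY_j\in I]\,\bigl(\lambda(1-2Y_j)-\lambda^2/2\bigr).$$

Condition on the rest of the state. Then $X-tY$ is a function of $R$ alone. If $R$ were generated with this block replaced by zero rows, it would be independent of $Y$. In that case $\cosh\lambda\le e^{\lambda^2/2}$ would give $\mathbb Ee^\Psi\le1$.

The replacement changes at most $t$ rows. So for the actual output $\mathbb Ee^\Psi\le e^{\varepsilon t}$, and hence $\mathbb E\Psi\le\varepsilon t$.

Average this inequality over the $t^*/t$ blocks of size $t$. Let $\bar Y$ be the mean of their rows, and put

$$p_0=\sum_j\mathbb E\bigl[\mathbf 1[X_j\in I](1-\bar Y_j)\bigr],\qquad p_1=\sum_j\mathbb E\bigl[\mathbf 1[X_j\in I+t]\,\bar Y_j\bigr].$$

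We obtain $\lambda(p_0-p_1)-\lambda^2(p_0+p_1)/2\le\varepsilon t$ for all $\lambda$. Therefore

$$|p_0-p_1|\le\sqrt{2\varepsilon t(p_0+p_1)}\le2\sqrt{\varepsilon t\,p^*(t)}.$$

Also $\sum_j\mathbb E(\bar Y_j-\frac12)^2=kt/(4t^*)\le\varepsilon t/4$. By Cauchy–Schwarz, both $|p_0-p(I)/2|$ and $|p_1-p(I+t)/2|$ are at most $\frac12\sqrt{\varepsilon t\,p^*(t)}$. It follows that

$$|p(I)-p(I+t)|\le6\sqrt{\varepsilon t\,p^*(t)}.$$

The intervals $I$ and $I+t$ are adjacent and disjoint. Taking the supremum over $I$ gives

$$p^*(2t)\ge2p^*(t)-6\sqrt{\varepsilon t\,p^*(t)}.$$

With $u_t=\sqrt{p^*(t)/(\varepsilon t)}$, this reads $u_{2t}^2\ge u_t^2-3u_t$, which implies $u_t\le u_{2t}+3$. Finally, $u_{t^*}\le1$ because $p$ has total mass $k$. ∎

The reservoir stops this growth at scale $m/\varepsilon$.

**Lemma 5.** *Under the distribution above, $\mathbb EN_w\le C\varepsilon w\Lambda(w)^2$ for all $w$.*

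*Proof.* Passing from nominal to true results costs at most $\varepsilon$, so it suffices to bound $p((-w,w))$. We may assume $w<k/\varepsilon$, since otherwise the bound $k$ suffices. Let $W\le t^*$ be the least power of two that is at least $m/\varepsilon$.

Suppose first that $w\le W$. For each $U$, fix a partition into $\lceil|U|/m\rceil$ sets of size at most $m$. Let $h^U$ increase the counter of each of these sets by one. Each increment multiplies the prior probability by $e^{-\varepsilon}$ and changes at most one row.

So Lemma 3 applies with $\gamma=2\varepsilon$ and $\eta=2\varepsilon/m\le4/W$. The interval $(-w,w+W]$ has at most $3W$ points, and we get

$$p((-w,w))\le2w\bigl(2\varepsilon+15\,p^*(W)/W\bigr).$$

If instead $w>W$, let $t$ be the largest power of two that is at most $w$. Then $p((-w,w))\le4p^*(t)$.

In both cases, Lemma 4 gives

$$p((-w,w))=O\Bigl(\varepsilon w\ln^2\Bigl(e+\frac{k}{\max\{\varepsilon w,m\}}\Bigr)\Bigr).$$

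It remains to check that this logarithm is $O(\Lambda(w))$. That is immediate if $\varepsilon w\ge\ln n$ or $m=k$. Otherwise put $y=ek/m$. The maximality of $m$ gives $2m\ln y>\frac13\ln n$. Using $\ln y\le\sqrt y$, we obtain

$$\sqrt y<\frac{6ek}{\ln n}\le\frac{12ek}{\varepsilon w+\ln n}.$$

Hence $\ln(e+k/m)=O(\Lambda(w))$. ∎

### 4.3 Proof of the Main Theorem

*Proof of Theorem 1.* The upper bound in part 1 is (6). For the split geometric mechanism, each count satisfies

$$\Pr[|Z|<w]\ge\frac{1-\alpha^w}{1+\alpha}\ge\frac14\min\{1,\varepsilon w/k\}.$$

This completes part 1. Part 3 follows from Lemma 5 and $N_w\le k$.

For part 2, let $k_0$ be a large absolute constant. If $k<k_0$ or $n>e^k$, then $\Lambda$ is bounded, and we take $M^*$ to be the split geometric mechanism. Otherwise let $M^*$ be Algorithm 1.

Suppose $w\le\rho$. The ratio $x=\rho/(w+\tau)$ is at least $1/2$ and at least $k/(\varepsilon w+\ln n)$. Since $(1+x)^3\ge e+x$ for $x\ge1/2$, we have $a(w+\tau)\ge\Lambda(w)/3$. By (3),

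$$k\Pr_{Z\sim q_\tau}[|Z|<w]\ge\frac{kw\,a(w+\tau)^2}{7\rho}\ge c_1\varepsilon w\Lambda(w)^2.\tag{7}$$

By Theorem 2, $\mathbb EN_w$ under $M^*$ falls short of the left side by at most $6k/n^3\le6\varepsilon/k^2$. For $k\ge k_0$, this is at most half the right side.

If $w>\rho$, then $N_w\ge N_\rho$ and $\varepsilon\rho\ge k$, so $\mathbb EN_w\ge c_1k/2$. ∎

## 5. Conclusion

For one count, a minimax consumer loses nothing if the mechanism sees only the true result. For $k$ counts, with $\varepsilon\le1$ and $n\ge(10k/\varepsilon)^3$, the worst-affected uniform consumer loses a factor of $\Theta(\ln^2(e+k/\ln n))$ in utility. A single mechanism that reads the rows serves all uniform consumers within a constant factor of their optima.

Algorithm 1 maximizes over all databases, and its constants are large. We do not know whether a polynomial-time mechanism can achieve the same advantage. We also leave open the price of obliviousness for consumers with side information.

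## Appendix A. A Consumer for Whom Obliviousness Costs a Polynomial Factor

We now allow outputs other than estimates of the individual counts. Consider a consumer who wants one accurate signed sum of the counts, and lets the mechanism choose the signs. Put

$$b=\bigl\lceil\sqrt{2k\ln(40n)}\bigr\rceil,\qquad\Delta=\lceil6b/\varepsilon\rceil.$$

An output $(v,s)\in\{\pm1\}^k\times\mathbb Z$ *succeeds* if $|s-\langle v,f(d)\rangle|\le\Delta$. The mechanism below uses the familiar tools of random projection and clipping; see, for example, [15, 16].

**Lemma 6.** *Let $0<\varepsilon\le1$ and $n\ge(k/\varepsilon)\ln(10k)$. Some $\varepsilon$-differentially private mechanism succeeds with probability at least $0.9$ on every database. If an oblivious $\varepsilon'$-differentially private mechanism does so, with $\varepsilon'\ge\varepsilon$, then*

$$\varepsilon'=\Omega\bigl(\min\{1,\ \varepsilon\sqrt{k/\ln n}\}\bigr).$$

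*Proof.* Choose $v$ uniformly at random. Clip each $\langle v,d_i\rangle$ to $[-b,b]$, sum the clipped values, and add geometric noise with $\alpha=e^{-\varepsilon/(2b)}$. The clipped sum has sensitivity $2b$, so this is $\varepsilon$-differentially private.

By Hoeffding's inequality, some row is clipped with probability at most $1/20$. The noise exceeds $\Delta$ in absolute value with probability at most $\alpha^\Delta\le e^{-3}<1/20$. This proves the first claim.

For the second, use the databases $d(h)$ of Section 4.1, with independent coordinates satisfying $\Pr[H_j=x]\propto e^{-\varepsilon x/k}$ for $x\ge0$. Then $f(d(H))=H$ with probability at least $0.9$.

Fix an output $(v,s)$, and let $U$ be the larger sign class of $v$, so that $|U|\ge k/2$. By the argument for (5), replacing $h$ by $h+\mathbf 1_U$ multiplies the joint probability of the state and this output by at least $e^{-2\varepsilon'}$.

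Put $i=\lfloor4\Delta/k\rfloor+1$. The translates of $\{h:|s-\langle v,h\rangle|\le\Delta\}$ by the non-negative multiples of $i\mathbf 1_U$ are disjoint. Summing over these translates and over all outputs gives

$$\Pr\bigl[|s-\langle v,H\rangle|\le\Delta\bigr]\le1-e^{-2\varepsilon'i}\le2\varepsilon'i.$$

The left side is at least $0.8$. Hence $\varepsilon'\ge0.4/(4\Delta/k+1)$, which is the stated bound. ∎
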